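# NONDEGENERATE GLOBAL DYNAMICAL SOLVERS AND THE PARITY OF THE EULER CHARACTERISTIC

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask which nonlinear programming problems admit a globally convergent, feasibility-preserving dynamical system whose equilibria are exactly the critical points of the problem and are all nondegenerate. For a compact connected feasible set and nondegenerate critical points, we show that: (a) such a system can exist only if the Euler characteristic of the feasible set is odd, (b) for equality constraints of codimension different from two, this condition is also sufficient, whatever the objective function and however the feasible set is embedded, (c) with inequality constraints, it is sufficient under additional conditions that can always be met by adding dummy variables, and (d) for equality constraints, one degenerate equilibrium is always enough. Codimension two is a true exception. As an application, the problem of finding $r$ principal components in dimension $\ell$, posed over projection matrices, has such a solver if and only if $\binom{\ell}{r}$ is odd.

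## 1. Introduction

A dynamical solver for a Nonlinear Programming (NLP) problem is a differential equation whose solutions approach the Karush-Kuhn-Tucker (KKT) points. The solver in [7] is defined on the feasible set $S$, and the safe gradient flow of [1] on an open set containing $S$. Karafyllis and Krstic [8] gave an explicit solver on all of $\mathbb R^n$, assuming among other things that a penalty function has no critical points outside $S$. Their solver has four properties.

Property 1: Its equilibria are the KKT points and no others.

Property 2: Every solution, feasible or not, converges to the set of KKT points.

Property 3: Strict local minimizers that are isolated KKT points are locally asymptotically stable.

Property 4: The feasible set is positively invariant.

In [8] the penalty function decreases along solutions. A compact $S$ is then globally asymptotically stable, and hence contractible. Properties 1-4, however, do not require $S$ to be stable. It is therefore natural to ask which feasible sets they really allow. We shall see that for equality constraints they allow every compact connected manifold, if one equilibrium may be degenerate. A degenerate equilibrium can split or vanish under an arbitrarily small perturbation, so we add a fifth requirement.

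Property 5: All equilibria are nondegenerate.

We know of no earlier study of the problems for which Properties 1-5 can be met. The contribution of this work has three parts:

1) Properties 1-5 force the Euler characteristic $\chi(S)$ to be odd (Theorem 3.1).
2) For equality constraints of codimension $m\ne2$ there is no other obstruction (Theorem 6.1). When $\chi(S)$ is odd, the solver can be chosen smooth, with hyperbolic equilibria and a global Lyapunov function. When it is even, exactly one degenerate equilibrium is needed (Theorem 6.2).
3) With inequality constraints, the same parity condition decides existence once dummy variables are allowed (Theorem 5.2 and Corollary 5.3).

These are existence results. Unlike [8], we give no formula for the solver. For equality constraints, Proposition 3.2 shows that no formula can exist unless $\chi(S)=1$.

Topological obstructions to stabilization are surveyed in [6]. Recent results relate the Euler characteristic to barrier functions [14], and contractibility to the minimizer sets of Polyak-Łojasiewicz functions [4]. Our necessary condition comes from a classical degree argument [9], and the main work lies in the converse. There we use Smale's cancellation method as presented by Milnor [10].

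The closest topological work is the embedded Morse theory of Perron [13], Sharpe [15] and Borodzik and Powell [3]. There the ambient function is regular along the submanifold, and the associated vector fields have degenerate zeros on it. Here every ambient critical point must lie on the submanifold and be nondegenerate. We make the KKT points unstable in suitably chosen normal directions, so that they cancel one another homologically. For equality constraints, a Stiefel-Whitney class argument shows that an odd Euler characteristic always leaves enough normal directions for this.

Section 2 states the problem and Section 3 gives the obstructions. Section 4 proves a cancellation theorem, which Section 5 uses to construct solvers. Section 6 treats equality constraints, Section 7 gives examples, and Section 8 lists what remains open. Three lemmas are proved in the Appendix.

*Notation.* The following conventions are used.

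* Smooth means $C^\infty$. The stable and unstable manifolds of an equilibrium $p$ are $W^s(p)$ and $W^u(p)$.
* A *Morse pair* $(L,f)$ on a compact manifold consists of a Morse function $L$ and a smooth vector field $f$ with $\nabla L\,f<0$ away from the critical points. Near each critical point there must be coordinates in which $L=\text{const}-|y|^2+|z|^2$ and $f=(y,-z)$. The *index* of the point is $\dim y$. If there is a boundary, it must be the set where $L$ is maximal and contain no critical point.
* A *level* is a regular level set of $L$, and a *slab* is the region between two levels.

## 2. Problem Description

Consider the problem

$$\min\{\theta(x):x\in S\},\qquad S=\{x\in\mathbb R^n: h(x)=0,\ g_j(x)\le0,\ j=1,\dots,k\},\tag{2.1}$$

where $\theta$, $g_j$ and the vector-valued map $h$ are smooth. Let $\Phi$ be its set of KKT points. The following assumptions are in force throughout.

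**(H1)** *$S$ is non-empty, compact and connected.*

**(H2)** *Near $S$, the set $\{h=0\}$ is a submanifold $M$ of dimension $d\ge1$. At every $x\in S$ we have $T_xM=\ker Dh(x)$, and the gradients of the active $g_j$ are linearly independent on $T_xM$.*

We call $m=n-d$ the *codimension*. Assumption (H2) follows from the linear independence constraint qualification, but it also allows redundant equations.

**(H3)** *At every $p\in\Phi$, the multipliers of the active $g_j$ are positive, and $p$ is a nondegenerate critical point of $\theta$ on the submanifold of $M$ where these $g_j$ vanish.*

This is the usual nondegeneracy condition [5]. It makes $\Phi$ finite. We write $\lambda(p)$ for the Morse index of the critical point in (H3). The local minimizers are the points with $\lambda(p)=0$.

**Definition 2.1:** A *solver* is a locally Lipschitz vector field $f$ on $\mathbb R^n$ whose solutions exist for all $t\ge0$ and which has Properties 1-4. It is a *descent solver* if $\nabla\theta\,f<0$ on $S\setminus\Phi$. An equilibrium is *nondegenerate* if $f$ is one-to-one near it, as happens when $f$ is $C^1$ with nonsingular Jacobian there.

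A *Morse solver* is a smooth descent solver with hyperbolic equilibria for which there is a Morse function $L$ with critical set $\Phi$, such that $\nabla L\,f<0$ outside $\Phi$, and such that $f=-x$ and $L=|x|^2+\text{const}$ outside some ball.

Our starting point is a solver near $S$ inside $M$. The proof of the following lemma is in the Appendix.

**Lemma 2.2:** *There are a compact connected $d$-dimensional submanifold $N\subseteq M$, possibly with boundary, and a Morse pair $(\tau,v)$ on $N$ such that:*

*(i) $S\subseteq N\setminus\partial N$, the inclusion $S\subseteq N$ is a homotopy equivalence, and $N=S$ if $k=0$;*

*(ii) $S$ is positively invariant for $v$, and $\nabla\theta\,v<0$ on $S\setminus\Phi$;*

*(iii) the critical points of $\tau$ are the points $p\in\Phi$, with indices $\lambda(p)$;*

*(iv) the stable and unstable manifolds of $v$ meet transversally in $N$.*

Let $b_j=\dim H_j(S;\mathbb Z_2)$. The Morse relations for $\tau$ read

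$$\sum_{p\in\Phi}t^{\lambda(p)}=\sum_j b_jt^j+(1+t)\sum_j q_jt^j,\qquad q_j\ge0.\tag{2.2}$$

In particular, $\chi(S)=\sum_p(-1)^{\lambda(p)}$ has the same parity as the number of KKT points.

## 3. Obstructions

**Theorem 3.1:** *If (2.1) has a solver whose equilibria are all nondegenerate, then $\chi(S)$ is odd.*

**Proof:** Let $\phi_t$ be the semiflow of the solver $f$, and let $D$ be an open ball containing $\Phi$. By Property 2 and compactness, there is $t_0$ such that every point of $\bar D$ visits $D$ at some time in $[1,t_0]$. Hence the forward orbit of $\bar D$ lies in some open ball $\{|x|<R\}$.

Every point of the sphere $|x|=R$ visits $D$ within a bounded time. So $\phi_t$ maps this sphere into the open ball for all large $t$. The sphere contains no equilibrium and no periodic point. The maps $(x-\phi_t(x))/t$ therefore give a non-vanishing homotopy on it, from $-f$ to a map homotopic to the identity. Consequently

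$$\sum_{p\in\Phi}\deg(-f,p)=1.\tag{3.1}$$

A continuous map that is one-to-one near a zero has local degree $\pm1$. Thus $\Phi$ has an odd number of elements, and (2.2) applies. ◁

The next result concerns formulas that treat all objective functions at once, like those of [8]. It does not assume nondegenerate equilibria.

**Proposition 3.2:** *Let $k=0$ and fix $S$. Suppose that to every smooth $\theta$ we can assign a vector field $f_\theta$ on $\mathbb R^n$ which vanishes exactly at the KKT points and is a solver whenever (H3) holds. Suppose also that $f_{\theta_s}(x)$ is continuous in $(s,x)$ for every smooth family $\theta_s$. Then $\chi(S)=1$.*

**Proof:** For a nondegenerate critical point $p$ of $\theta|_S$, let $\iota(\theta,p)=\deg(-f_\theta,p)$. This number is constant along smooth paths of such pairs $(\theta,p)$. Two pairs with the same Morse index are joined by such a path: first match the points and the Hessians by an isotopy preserving $S$, and then interpolate linearly. So $\iota$ is a function $\iota_\lambda$ of the index alone.

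Property 3 gives $\iota_0=1$ (see [9, §52]). The birth of two critical points of indices $\lambda$ and $\lambda+1$ gives $\iota_\lambda+\iota_{\lambda+1}=0$. Hence $\iota_\lambda=(-1)^\lambda$, and (3.1) becomes $\chi(S)=1$. ◁

## 4. Cancellation of Infeasible Equilibria

Fix $N,\tau,v$ as in Lemma 2.2. Let $\Lambda$ be the union of the unstable manifolds of $v$. It is the compact invariant set that attracts $N$.

The local minimizers are the vertices of a connected graph whose edges are the unstable manifolds of the points with $\lambda=1$. Choose a spanning tree. Let $T\subseteq\Phi$ consist of the local minimizers and the points that correspond to its edges.

We call $i:\Phi\to\mathbb Z$ *admissible* if $i=\lambda$ on $T$ and the following hold on $\Phi\setminus T$:

**(I1)** $\lambda(p)+1\le i(p)\le\lambda(p)+m-1$ and $2\le i(p)\le n-2$.

**(I2)** $\lambda(p)<\lambda(q)$ implies $i(p)\le i(q)$.

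**(I3)** $\Phi\setminus T$ splits into pairs, in each of which the values of $i$ differ by one.

**Theorem 4.1:** *Let $m\ge3$, and let either $n\ge6$ or $(n,d,k)=(5,2,0)$. For every admissible $i$ there is a Morse solver $f$ with $f=v$ on $N$ and $\dim W^u(p)=i(p)$ for all $p\in\Phi$.*

**Proof:** *Step 1: Extensions.* Fix a closed ball $B$, centered at the origin, with $N$ in its interior. An *extension* is a Morse pair $(L,f)$ on $B$ such that $f=v$ on a neighborhood of $\Lambda$ in $N$, and every $p\in\Phi$ has index $i(p)$. We call the points of $\Phi$ *fixed* and all other critical points *free*.

To construct an extension, let $\pi$ be the projection of a tubular neighborhood of $M$. Near $N$ put

$$L=\tau\circ\pi+\sum_{p\in\Phi}\beta_pQ_p.$$

Here $\beta_p$ is a cut-off function equal to $1$ near $p$, and $Q_p$ is a signed sum of the squares of the $m$ fibre coordinates, with $i(p)-\lambda(p)$ minus signs. Along $N$ we have $dL=d(\tau\circ\pi)$. Extend $L$ to a Morse function on $B$. Obtain $f$ by a partition of unity from the linear models at the critical points, an extension of $v$ near $N\setminus\Phi$, and $-\operatorname{grad}L$ elsewhere. This construction needs only $0\le i-\lambda\le m$, and it gives $f=v$ on all of $N$.

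It suffices to find an extension without free points. Indeed, let $\psi_t$ be the flow of an extension of $v$ with compact support in the interior of $B$. For large $t$, the set $\psi_t(N)$ lies in the part of $N$ where $f=v$. After pulling $(L,f)$ back by $\psi_t$, we have $f=v$ on $N$. Continue $L$ outside $B$ with positive radial derivative, and interpolate $f$ with $-x$ there. By Lemma 2.2, the result is the required solver.

*Step 2: The available moves.* The set $\Lambda$ is invariant under $f$ in both time directions. It is disjoint from the stable and unstable manifolds of the free points. For any level $Y$, the set $\Lambda\cap Y$ is compact and is a finite union of submanifolds of codimension at least $m\ge3$ in $Y$. Hence:

(GP) *Curves and 2-discs in $Y$ can be pushed off $\Lambda$. If $Y$ is connected or simply connected, so is $Y\setminus\Lambda$.*

Call an extension *generic* if its stable and unstable manifolds are transverse at all points outside $\Lambda$. This is achieved by an arbitrarily small perturbation of $f$ that vanishes near the critical points and on a compact neighborhood $N'$ of $\Lambda$ in $N$. Indeed, an orbit outside $\Lambda$ that starts at a critical point leaves a small neighborhood of that point outside $N'$. The perturbation is unrestricted there, so the usual transversality argument [12] applies. We restore genericity after each move without further mention.

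We use four results from [10].

(M1) Two critical points with consecutive critical values and no connecting orbit can be interchanged by changing only $L$, within a slab around them (Theorem 4.1).

(M2) A compactly supported isotopy of a level can be inserted into the flow by changing $f$ only near its support (Lemma 4.7).

(M3) Two critical points of indices $j,j+1$ can be created in any neighborhood of a regular point (Lemma 8.2).

(M4) If the only two critical points of a slab are joined by exactly one orbit, and the intersection along it is transverse, both can be removed. The field $f$ changes only near that orbit (Theorem 5.4).

These moves turn extensions into extensions, provided that (M2) and (M3) take place off $\Lambda$ and (M4) is applied to free points.

In a generic extension, a connecting orbit outside $\Lambda$ strictly lowers the index. One inside $\Lambda$ lowers $\lambda$, so by (I2) it does not raise the index. Orbits that leave a point of $T$ end in $T$. By (M1), we may therefore place $T$ below all other critical points and order the others by index. Any chosen free point may be placed first or last among the points of its index.

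The sublevel set $B_0$ containing exactly the points of $T$ consists of 0-handles joined along a tree, so it is a ball. Thus $X=\overline{B\setminus B_0}$ is a simply connected cobordism between two spheres, with $H_*(X,\partial B_0)=0$. By (I1), its fixed points have indices in $[2,n-2]$.

*Step 3: Removal of the indices $0,1,n-1,n$ from $X$.* We follow [10, Theorem 8.1] and check that $\Lambda$ is avoided. Since $X$ is connected, a point of index $0$ in $X$ is joined by exactly one orbit to some point of index $1$ in $X$. Both are free, so (M1) and (M4) remove them. Index $n$ is treated by reversing time.

Now let $\xi\in X$ have index $1$. Let $Y_1$ and $Y_2$ be levels just above the points of index $1$ and $2$, respectively. By [10, Lemma 8.3], $Y_1$ contains an embedded circle that meets $W^s(\xi)$ transversally in one point and misses the stable manifolds of the other points of index $1$ in $X$. Perturb it to miss $\Lambda$ and the unstable manifolds of the points of index $2$. The backward flow then carries it to a circle $\Gamma\subset Y_2\setminus\Lambda$.

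Create a free pair of indices $2,3$ just above $Y_2$. The cobordism $X$ is obtained from $Y_2$ by attaching handles of index at least $3$ on both sides, so $Y_2$ is simply connected. By (GP), so is $Y_2\setminus\Lambda$, and its dimension is at least $4$. The attaching circle of the new point of index $2$ is therefore isotopic to $\Gamma$ in $Y_2\setminus\Lambda$. After (M2) and (M1), this point cancels $\xi$.

We have exchanged a free point of index $1$ for one of index $3$. Reversing time exchanges index $n-1$ for index $n-3$. So we may assume that all indices in $X$ lie in $[2,n-2]$. Every level in $X$ is then simply connected, since it arises from $\partial B_0$ or $\partial B$ by surgeries on spheres of dimension at least $1$ and codimension at least $3$.

*Step 4: Reduction to one pair.* Let $Z_j$ be the slab of the points of index $j$, and let $\partial_-Z_j$ be its lower boundary. The group $C_j=H_j(Z_j,\partial_-Z_j;\mathbb Z)$ is free, and its rank is the number of these points. The $C_j$ form an acyclic chain complex.

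Let $r_j$ be the rank of $\partial:C_{j+1}\to C_j$. Let $a_j$ be the number of pairs in (I3) with values $j,j+1$. The number of free points of index $j$ is

$$(r_j-a_j)+(r_{j-1}-a_{j-1}).\tag{4.1}$$

Creating a free pair of indices $j,j+1$ raises $r_j$ by one, removing such a pair lowers it by one, and the other ranks do not change. By (M3) we may assume $r_j\ge a_j$ for all $j$. It remains to remove such a pair whenever $r_j>a_j$. Repeating this gives $r_j=a_j$ for all $j$, and then (4.1) shows that no free point is left.

Fixed points of equal index may be joined by orbits in $\Lambda$, but a free point $\eta\in Z_j$ is joined to no other critical point of $Z_j$. Its unstable and stable manifolds therefore meet $Z_j$ in discs. The first disc defines a class $[\eta]\in C_j$. Intersection with the second defines a functional $\eta^*\in\operatorname{Hom}(C_j,\mathbb Z)$. The following lemma is proved in the Appendix.

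**Lemma 4.2:** *Let $\eta\in Z_j$ be free. By moves (M1) and (M2) inside $Z_j$, the class $[\eta]$ can be made equal, up to sign, to any primitive element of $C_j$. Alternatively, $\eta^*$ can be made equal, up to sign, to any primitive functional on $C_j$.*

Suppose $r_j>a_j$, so that $2\le j\le n-3$. By (4.1) there are free points $\xi\in Z_j$ and $\eta\in Z_{j+1}$. By acyclicity, $\partial C_{j+1}$ is a non-zero direct summand of $C_j$. Hence there are $c\in C_{j+1}$ and a functional $c^*$ with $c^*(\partial c)=1$, and both are primitive. Apply Lemma 4.2 in each of the two slabs to get $\xi^*(\partial[\eta])=\pm1$.

Put $\xi$ last in $Z_j$ and $\eta$ first in $Z_{j+1}$. In the level $Y$ between them, the spheres

$$\Sigma^u=W^u(\eta)\cap Y,\qquad \Sigma^s=W^s(\xi)\cap Y$$

have dimensions $j$ and $n-j-1$. They avoid $\Lambda$ and have intersection number $\pm1$.

*Step 5: Removal of the pair for $n\ge6$.* Both spheres have dimension at least $2$, and $Y\setminus\Lambda$ is simply connected of dimension at least $5$. We apply the Whitney trick [10, Theorem 6.6] in $Y\setminus\Lambda$.

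If one sphere has dimension $2$, that theorem has an additional hypothesis, which holds when the complement of the other sphere is simply connected. For $j=2$, the flow identifies $Y\setminus(\Lambda\cup\Sigma^s)$ with the complement of $\Lambda$ and a circle in the level just below $\xi$. This complement is simply connected. The case $j=n-3$ is symmetric.

So an isotopy supported off $\Lambda$ leaves a single transverse intersection point. Moves (M2) and (M4) now remove $\xi$ and $\eta$.

*Step 6: Removal of the pair for $(n,d,k)=(5,2,0)$.* Here $\Lambda=N=S$ and $j=2$. The slab $H$ containing only $\xi$ and $\eta$ is an $h$-cobordism between levels $Y_-$ and $Y_+$. Each of these arises from $S^4$ by surgeries on circles, so it is a connected sum of $S^2$-bundles over $S^2$.

By Wall's theorem [17], every isomorphism between the intersection forms of two such manifolds is induced by a diffeomorphism. Choose a diffeomorphism $\psi:Y_+\to Y_-$ that induces the same map on homology as $H$. Any two embeddings of a closed 1-manifold in $Y_-$ are isotopic. We may thus assume that $\psi$ agrees on $S\cap Y_+$ with the map given by the flow through $H$.

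Remove $H$ and glue the two remaining pieces by $\psi$. After shifting $L$ on one piece and rescaling $f$, we obtain a Morse pair, without $\xi$ and $\eta$, on a manifold $B'$. This manifold is simply connected and has boundary $S^4$. It is acyclic, because its Mayer-Vietoris sequence is that of $B$. Hence $B'$ is diffeomorphic to $B$ [10, §9, Proposition C].

The pieces of $S$ glue to an invariant surface $S'$. Reparametrizing the orbits near $H$ gives a diffeomorphism $S\to S'$ which carries $v$ to a positive multiple of the new field. We rescale the field so that the multiple is $1$. Any two embeddings of a closed connected surface in $\mathbb R^5$ are isotopic [18]. We can therefore choose the diffeomorphism $B'\to B$ so that $S\to S'\to B$ is the inclusion. This gives an extension in which $\xi$ and $\eta$ have been removed. ◁

## 5. Construction of a Nondegenerate NLP Solver

Let $e$ be the largest degree with $b_e\ne0$. We need the homology of $S$ to have no long gaps.

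**(H4)** *For every $j$ with $0\le j<e$, at least one of $b_{j+1},\dots,b_{j+m-1}$ is non-zero.*

This condition does not involve $\theta$, and it holds whenever $m>d$. The proof of the next lemma is in the Appendix.

**Lemma 5.1:** *If $m\ge3$, $\chi(S)$ is odd and (H4) holds, then an admissible function $i$ exists.*

**Theorem 5.2:** *Let $m\ge3$ and $n\ge6$, and let (H4) hold. Then the following statements are equivalent:*

*(a) $\chi(S)$ is odd.*

*(b) Problem (2.1) has a solver whose equilibria are all nondegenerate.*

*(c) Problem (2.1) has a Morse solver.*

**Proof:** Lemma 5.1 and Theorem 4.1 show that (a) implies (c). Clearly (c) implies (b), and (b) implies (a) by Theorem 3.1. ◁

A *dummy variable* is a new variable that is constrained to be zero. Adding one raises $n$ and $m$ by one and changes neither $S$ nor $\Phi$. This gives the following result.

**Corollary 5.3:** *If $\chi(S)$ is odd, then (2.1) has a Morse solver after the addition of at most $\max(5,d+1)$ dummy variables. If $\chi(S)$ is even, every solver has a degenerate equilibrium, however many dummy variables are added.*

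**Remark 5.4:** Morse solvers keep their global convergence under discretization. The maps $f$ and $\nabla L$ are globally Lipschitz, and the solvers constructed above satisfy $|\nabla L|\le C|f|$ and $\nabla L\,f\le-c|f|^2$ for some $C,c>0$. A consistent explicit Runge-Kutta step of size $\delta$ has the form $x^+=x+\delta f(x)+O(\delta^2|f(x)|)$, uniformly in $x$. For small $\delta$ this gives $L(x^+)\le L(x)-\frac{c\delta}{2}|f(x)|^2$. With one fixed step size, the iterates thus converge to a KKT point from every initial point in $\mathbb R^n$.

## 6. Special Case: No Inequality Constraints

Here $S$ is a closed manifold, and an odd Euler characteristic implies (H4).

**Theorem 6.1:** *If $k=0$ and $m\ne2$, then statements (a), (b), (c) of Theorem 5.2 are equivalent.*

**Proof:** Only the implication from (a) to (c) needs proof. Let $\bar w_j$ be the Stiefel-Whitney classes of the normal bundle of $S$. Since $S$ is embedded in $\mathbb R^n$, we have $\bar w_m=0$ [11, Corollary 11.4]. The total class of the tangent bundle is therefore

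$$w=(1+\bar w_1+\dots+\bar w_{m-1})^{-1}.\tag{6.1}$$

Since $\chi(S)$ is odd, $w_d\ne0$ [11, Corollary 11.12]. By (6.1), some product $\bar w_{j_1}\cdots\bar w_{j_s}$ of total degree $d$ is non-zero, where $1\le j_\nu\le m-1$ for each $\nu$.

This rules out $m=1$, so $m\ge3$. The partial products are non-zero classes whose degrees climb from $0$ to $d$ in steps of at most $m-1$. This proves (H4). Finally, $d$ is even, so either $n\ge6$ or $(n,d)=(5,2)$. Lemma 5.1 and Theorem 4.1 apply. ◁

The next result has no restriction on parity or codimension. It adapts the classical device of pushing critical points away along an arc.

**Theorem 6.2:** *If $k=0$, there is a smooth descent solver whose equilibria are hyperbolic with at most one exception.*

**Proof:** Step 1 of the proof of Theorem 4.1, with $i=\lambda$, gives a field $f$ on $\mathbb R^n$ that equals $v$ on $S$. It has finitely many equilibria, all hyperbolic, and each solution converges to one of them.

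Let $p$ be a maximizer of $\theta$ on $S$. The complement of $S$ has one component if $m\ge2$ and two if $m=1$, and each has $p$ in its closure. So there is an embedded arc $\Gamma$ that contains all infeasible equilibria, meets $S$ only at $p$, and is normal to $S$ there. Choose coordinates $(t,z)$ on a thin neighborhood of $\Gamma$ in which $\Gamma=[\alpha,\beta]\times\{0\}$, $p=(0,0)$ and $S\subseteq\{t=0\}$.

Choose a smooth $\kappa\ge0$ that vanishes exactly on $\Gamma$, such that $\kappa-1$ has compact support in this neighborhood and has zero integral over $t>0$ and over $t<0$ for each $z$. The map

$$\Psi(t,z)=\left(\int_0^t\kappa(s,z)\,ds,\ z\right),$$

extended by the identity, fixes $S$ pointwise. It collapses $\Gamma$ to $p$ and maps $\mathbb R^n\setminus\Gamma$ diffeomorphically onto $\mathbb R^n\setminus\{p\}$.

Take a smooth $\rho\ge0$ that vanishes only at $p$, equals $1$ outside a small neighborhood of $p$, and is flat enough at $p$ for $\rho\,\Psi_*f$ to extend smoothly by zero. This field has zero set $\Phi$, and it equals $\rho v$ on $S$. An orbit of $f$ that reaches $\Gamma$, in finite time or in the limit, becomes an orbit converging to $p$. Every other orbit still converges to a point of $\Phi$. Near each point of $\Phi\setminus\{p\}$ the field is unchanged. ◁

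For $k=0$ and $m\ne2$, the least number of degenerate equilibria of a solver is therefore $0$ if $\chi(S)$ is odd, and $1$ if $\chi(S)$ is even. If $Dh$ has full row rank on $S$, the normal bundle is trivial and $\chi(S)$ is even by (6.1). The least number is then $1$ in every codimension.

## 7. Examples

**Example 7.1 (principal components):** Let $C$ be a symmetric $\ell\times\ell$ matrix with distinct eigenvalues, and let $1\le r<\ell$. In the space of symmetric matrices, consider

$$\min\ -\operatorname{tr}(CX)\quad\text{s.t.}\quad X^2=X,\ \operatorname{tr}X=r.$$

The feasible set is a Grassmannian. The kernel of the linearized constraint $\dot X\mapsto X\dot X+\dot XX-\dot X$ is its tangent space, so (H2) holds. The KKT points are the $\binom{\ell}{r}$ spectral projections of rank $r$, and they are nondegenerate.

For $\ell\ge3$ the codimension is $\binom{r+1}{2}+\binom{\ell-r+1}{2}\ge4$. For $\ell=2$ there are two KKT points. By Theorems 3.1 and 6.1, *a solver with nondegenerate equilibria exists if and only if $\binom{\ell}{r}$ is odd*. In particular, the leading eigenvector problem in this form has one exactly in odd dimensions. None of these feasible sets is contractible, so none is covered by [8]. ◁

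**Example 7.2 (obstacles):** Let $S$ be a planar disc with $\ell$ round holes, whose closures are disjoint and lie in the interior of the disc. Let $\theta$ satisfy (H3). The linear independence constraint qualification holds, $\chi(S)=1-\ell$, and $e\le1$. With four dummy variables, Theorem 5.2 applies. A solver with nondegenerate equilibria then exists exactly when the number of holes is even. ◁

**Example 7.3 (codimension two):** Let $S\subset\mathbb R^4$ be the connected sum of a standard projective plane and two spun trefoil knots. Let $\theta|_S$ have three nondegenerate critical points $p_0,p_1,p_2$, of indices $0,1,2$. For (H2), take $h=(\beta\cdot(x-\pi(x)),\,1-\beta)$, where $\pi$ is a tubular projection and $\beta$ is a cut-off function equal to $1$ near $S$. Although $\chi(S)=1$, there is no smooth descent solver with hyperbolic equilibria.

By van Kampen's theorem, $G=\pi_1(\mathbb R^4\setminus S)$ is obtained from two trefoil groups by identifying their meridians and setting the square of the meridian equal to $1$. It maps onto $(\mathbb Z_3\times\mathbb Z_3)\rtimes\mathbb Z_2$, where $\mathbb Z_2$ acts by inversion. So $G$ cannot be generated by two elements.

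Suppose that such a solver exists. Then $S$ is invariant, and $\mathbb R^4$ is the union of the three stable manifolds. By the descent property, $W^s(p_j)$ has codimension at least $j$. Every loop in $W^s(p_0)\setminus S$ flows into the complement of $S$ in a small positively invariant ellipsoid around $p_0$. Hence $\pi_1(W^s(p_0)\setminus S)$ is cyclic. If $W^s(p_1)$ has codimension at least $2$, general position shows that $G$ is cyclic, which is false.

Otherwise, $W^u(p_1)$ is a curve in $S$ with both ends at $p_0$. Then $O=W^s(p_0)\cup W^s(p_1)$ is open, and $W^s(p_1)\setminus S$ is a connected two-sided hypersurface that is closed in $O\setminus S$. So $\pi_1(O\setminus S)$ is generated by the cyclic group above and one loop that crosses this hypersurface. It maps onto $G$, because $W^s(p_2)$ has codimension at least $2$. This is again a contradiction. ◁

## 8. Concluding Remarks

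If the feasible set has to be invariant but need not be stable, contractibility is no longer required for global convergence. For equality constraints of codimension other than two, the only obstruction to a nondegenerate solver is the parity of $\chi(S)$. The same holds for general constraints after adding dummy variables.

Three questions remain open. We have no criterion in codimension two, where knotting matters. With inequality constraints and no dummy variables, we have not settled the cases in which $m\le2$, $n\le5$ or (H4) fails. Finally, Proposition 3.2 leaves room for an explicit solver on non-contractible sets with $\chi(S)=1$, such as even-dimensional real projective spaces.

## Appendix

**Proof of Lemma 2.2:** Near $p\in\Phi$, choose coordinates $(s,u)$ on $M$, with $u=(u_-,u_+)$, such that $s$ lists the functions $-g_j$ active at $p$ and

$$\theta(0,u)=\theta(p)-|u_-|^2+|u_+|^2.$$

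Put $v_p=(-s,u_-,-u_+)$. If $\mu_j>0$ are the multipliers, then $\nabla\theta\,v_p=-2|u|^2-\sum_js_j(\mu_j+o(1))$. So on small neighborhoods $U_p$ with disjoint closures, the field $v=v_p$ satisfies

$$\nabla\theta\,v<0\ \text{ on }S\setminus\Phi,\qquad\nabla g_j\,v\le-g_j\ \text{ wherever }g_j\ge0.\tag{A.1}$$

At $x\in S\setminus\Phi$, Gordan's theorem and (H2) give a vector in $T_xM$ along which $\theta$ and all active $g_j$ strictly decrease. Its local extension satisfies (A.1) strictly near $x$. A partition of unity now gives a field $v$ on a neighborhood of $S$ in $M$ that equals $v_p$ near each $p$ and satisfies (A.1), strictly outside the sets $U_p$.

Let $\rho$ be smooth, with $\rho=0$ on $(-\infty,0]$ and $\rho'>0$ on $(0,\infty)$. Put $P=\sum_j\rho(g_j)$. By (A.1), $\nabla P\,v<0$ wherever $P>0$. For small $\varepsilon>0$, let $N$ be the set $\{P\le\varepsilon\}$ within a small neighborhood of $S$ in $M$. It is a compact manifold, and $v$ points inward on its boundary.

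The set $S=\{P=0\}$ is positively invariant and attracts $N$ uniformly. It is a manifold with corners, hence a deformation retract of a neighborhood. This proves (i) and (ii).

Every connecting orbit lies in $S$ and passes outside the closures of the $U_p$. A small generic perturbation supported there gives (iv) and preserves (A.1).

Orbits that stay in $N$ for all negative times lie in $S$, where $\theta$ is monotone. All $\omega$-limit sets lie in $S$ and are internally chain transitive. On $S$, the function $\theta$ is a strict Lyapunov function and there are finitely many equilibria. So every limit set is a single point of $\Phi$ [2, Proposition 6.4].

Smale's theorem [16, Theorem B] concerns a field on a compact manifold that is transverse to the boundary, is the gradient of a nondegenerate function near each zero, has only zeros as limit points, and satisfies (iv). It provides a Morse function that is strictly monotone along non-constant orbits, is constant on the boundary, and agrees with the local functions up to constants. Applied to $-v$ and the local functions $|s|^2-|u_-|^2+|u_+|^2$, it gives $\tau$ and (iii). ◁

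**Proof of Lemma 4.2:** Write $Z=Z_j$ and $C=C_j$, and choose orientations so that $\eta^*([\eta])=1$. The following claim is a version of the handle slide in [10, Theorem 7.6] that allows connections among the fixed points.

**Claim:** *Any element of $\ker\eta^*$ can be added to $[\eta]$ without changing $\eta^*$.*

**Proof of Claim:** Put $\eta$ last in $Z$. Let $p_1,\dots,p_l$ be the other critical points of $Z$, with increasing critical values. Let $Z^\nu$ be the part of $Z$ below a level just above $p_\nu$, and let $Z^0=\partial_-Z$. The groups $F_\nu=H_j(Z^\nu,\partial_-Z)$ form a flag

$$0=F_0\subset F_1\subset\dots\subset F_l=\ker\eta^*,\qquad F_\nu/F_{\nu-1}\cong\mathbb Z.$$

It suffices to add to $[\eta]$, without changing $L$, an element of $F_\nu$ that projects to either prescribed generator of $F_\nu/F_{\nu-1}$. Descending induction on $\nu$ then produces every element of $F_l$.

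Let $Y$ be a level between $p_l$ and $\eta$, and put

$$\Sigma=W^u(\eta)\cap Y,\qquad G_\nu=Y\cap\bigcup_{\mu\ge\nu}W^s(p_\mu).$$

The set $G_\nu$ consists of the points of $Y$ whose orbits never enter $Z^{\nu-1}$. It is compact and is a finite union of submanifolds of codimension $j\ge2$. Its part $W^s(p_\nu)\cap Y=G_\nu\setminus G_{\nu+1}$ is relatively open. The sphere $\Sigma$ has codimension $n-j\ge2$ in $Y$ and avoids $G_1\cup\Lambda$.

Some orbit outside $\Lambda$ converges to $p_\nu$. This is clear if $p_\nu$ is free. If $p_\nu$ is fixed, it follows from (I1), since

$$\dim W^s(p_\nu)=n-i(p_\nu)>d-\lambda(p_\nu),$$

and the right side is the dimension of its stable manifold within $N$. By genericity, this orbit does not start at a critical point of $Z$. It therefore crosses $Y$ at a point $z\notin\Lambda$.

Take a small $j$-disc $\Delta\subset Y$ that is transverse to $W^s(p_\nu)$ at $z$, meets $G_\nu$ only at $z$, and avoids $\Lambda\cup\Sigma$. Since $Y$ is connected, we can join $\Sigma$ to $\partial\Delta$ by a thin band that avoids $G_\nu\cup\Lambda$. Since $j\le n-2$, the band can be attached with either orientation.

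Push $\Sigma$ along the band and across $\Delta$, perturb the resulting sphere off $G_1$, and apply (M2). This isotopy is supported off $\Lambda$. It changes $[\eta]$ by the class of its track, completed by the downward flow of the initial and final spheres.

The track meets $G_\nu$ only at $z$, and everything in $Y\setminus G_\nu$ flows into $Z^{\nu-1}$. In $H_j(Z^l,Z^{\nu-1})$, the change is therefore the class of $\pm\Delta$. This disc flows down to a generator of $H_j(Z^\nu,Z^{\nu-1})=F_\nu/F_{\nu-1}$, and the sign is at our disposal. The stable disc of $\eta$ has not moved. ◁

The same argument applies with time reversed. It then needs an orbit outside $\Lambda$ leaving each fixed point, which exists because $i(p)>\lambda(p)$ by (I1). Lefschetz duality identifies $\operatorname{Hom}(C,\mathbb Z)$ with the homology of $Z$ relative to its upper boundary in degree $n-j$. Hence any functional that vanishes on $[\eta]$ can be added to $\eta^*$ without changing $[\eta]$.

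If $C$ has rank one, there is nothing more to prove. Otherwise, suppose that $c=[\eta]$ and $c'$ are two members of a basis of $C$. First arrange $\eta^*(c)=\eta^*(c')=1$, and then add $c'-c$ to $[\eta]$. Any two bases are related by elementary operations, each of which leaves some basis vector unchanged. So finitely many such steps reach every primitive element. The statement for $\eta^*$ follows by symmetry. ◁

**Proof of Lemma 5.1:** Since $b_0=1$, the tree has $q_0$ edges. By (2.2), the indices $\lambda$ on $\Phi\setminus T$ are counted by

$$\sum_{j\ge1}b_jt^j+(1+t)\sum_{j\ge1}q_jt^j.$$

For each $j\ge\max(1,e-1)$, set aside $q_j$ pairs of points with indices $j$ and $j+1$, and put $i=\lambda+1$ on them.

Let $R$ be the set of remaining points of $\Phi\setminus T$. Their indices lie in $[1,e]$. There are at least $b_j$ of each index $j\geq 1$, and at most one of index $d$, since $b_d\le1$. The number of points in $R$ is even, because $\chi(S)$ is odd.

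List $R$ in order of non-decreasing $\lambda$. By (H4), neighbors in the list have indices that differ by at most $m-1$. Pair the first point with the second, the third with the fourth, and so on. For each such pair $(p,p')$, define

$$(i(p),i(p'))=\begin{cases}(\lambda(p'),\ \lambda(p')+1),&\text{if }\lambda(p)<\lambda(p'),\\(\lambda(p)+1,\ \lambda(p)+2),&\text{if }\lambda(p)=\lambda(p').\end{cases}$$

Then (I3) holds, and $1\le i-\lambda\le m-1$ because $m\ge3$. In the second case $\lambda(p)\le d-1$. So $2\le i\le d+1\le n-2$ on all of $\Phi\setminus T$, which gives (I1).

For (I2), let $\lambda(p)<\lambda(q)$. Then $i(q)\ge\lambda(q)+1\ge\lambda(p)+2$, so we may assume $i(p)>\lambda(p)+2$. This happens only if $p$ is the first member of a pair $(p,p')$ in $R$ with $i(p)=\lambda(p')$. If $q\in R$, then $q$ follows $p$ in the list, so $i(q)>\lambda(q)\ge\lambda(p')$. If $q$ was set aside, then $i(q)\ge e\ge\lambda(p')$. In both cases $i(p)\le i(q)$. ◁
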